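\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The limits of Bayesian factor averaging for clustering on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chr\'etien and Guedj proposed to cluster $n$ points by averaging an $n\times R$ Burer--Monteiro factor under a generalized posterior, with the aim of an error bound that is free of the cluster means. We show that, with $K\ge3$ clusters and $K\le R<n$, no prior on the Stiefel manifold gives such a bound, and we determine what this approach can give. For signals of norm at most $L$ in Gaussian noise, the best risk among bounded priors of PAC-Bayesian complexity $F$ has exact order $L/(F\log L)$, for $\log L\lesssim F\le\sqrt L$. Under the usual prior mass condition, the estimator therefore improves on the zero matrix by a factor of order at most $\log^2L$. Among all priors on the convex hull of the Stiefel manifold, with $R=K$, the best risk is $L^{1/3}$ up to a logarithmic factor. With two clusters, the risk can be bounded.
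\end{abstract}

\section{Introduction}
A partition of $n$ points into $K$ clusters can be encoded by the projector $T^*$ which replaces each point by its cluster mean. This projector factorises as $T^*=U^*U^{*\top}$, where $U^*$ has $K$ orthonormal columns. Working with the factor, in the manner of Burer and Monteiro \cite{BM}, saves much memory and computation. This paper asks what it costs statistically when the factor is estimated by a posterior mean.

\subsection{Historical background}
Guarantees for clustering Gaussian mixtures usually assume that the means are separated, and the separation needed is now well understood \cite{GV,EGV}. Chr\'etien and Guedj \cite{CG} sought to remove this assumption. They measure the error by $\|M(T^*-\hat U\hat U^\top)\|_F$, where $M$ is the matrix of means, so that confusing two nearby clusters costs little. Their estimator $\hat U$ is the mean of a Gibbs posterior, and their analysis follows \cite{DT,AG}. The oracle term in their Theorem~1 vanishes on its constraint set. What remains is at most a multiple of the norm of the noise plus a function of $n$ and $R$, whatever the size of $M$.

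That statement cannot hold for the prior of \cite{CG}. This prior is invariant under permutations of the $R$ columns, so these columns of $\hat U$ are equal, and the error is at least the second singular value of $M$. (The inequality of \cite{DT} concerns the mean of $UU^\top$, which differs from $\hat U\hat U^\top$.) This is the familiar label switching problem, and it has a familiar remedy: break the symmetry in the prior, by ordering the labels or by a triangular constraint on the factor \cite{GZ}. The real question is how well the \emph{best} prior does.

Particular constraints are known to behave poorly in examples \cite{Ste,CHR}, which has motivated the post-processing of posterior samples \cite{Ste,ABP,Mon}. There are topological obstructions to choosing orbit representatives continuously \cite{DLS}. These do not settle our question, because a Lipschitz choice of factor exists here (Lemma~\ref{lem:factor}). Lower bounds for exponential weights, such as \cite{Aud,LM}, concern averages of predictors. We know of no earlier risk lower bound for averaged factors that holds for all priors, nor of a prior shown to be optimal for them.

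\subsection{Our contribution}
Theorem~\ref{thm:main} gives the exact trade-off between the risk of $\hat U$ and the complexity term of the PAC-Bayesian bound. The two are inversely proportional: the better the guarantee for a posterior draw, the worse the posterior mean. Theorem~\ref{thm:all} puts no restriction on the complexity, and shows that the risk still grows polynomially with the signal. Both are stated in Section~\ref{sec:main}. Section~\ref{sec:prior} constructs the priors which give the upper bounds, and the remaining sections contain the proofs.

The obstruction is as follows. If $\hat U\hat U^\top a\approx a$ for a strong direction $a$ of the signal, then $U^\top a$ has small posterior variance. By the Cram\'er--Rao inequality, $\hat U^\top a$ then hardly moves while one cluster splits into two. Comparing several splittings produces a matrix of rank at most $R$ close to a fixed matrix of rank $n$, which is impossible. We borrow two standard devices: the Fisher length of a path of Gibbs measures \cite{Cro}, and Stein's identity for exponential weights \cite{LB}.

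\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|Y|=(Y^\top Y)^{1/2}$. The Stiefel manifold $\mathbb O_{n,R}$ consists of the $n\times R$ matrices with orthonormal columns. Its convex hull is $\{U:\|U\|\le1\}$. The integral of $f$ under a measure $\nu$ is $\nu[f]$. The variance of a vector or a matrix is the sum of the variances of its entries. The symbols $\Var$ and $\Cov$ refer to the posterior, and $\E$ to the noise.

The parameters $n,d,K,R,\sigma,\lambda,\kappa$ introduced below are fixed. The constants $C,C_0,C_1,L_0$, and those implied by $\lesssim$ and $\asymp$, depend only on them. They never depend on the prior or on the signal size $L$, which is always taken larger than $L_0$.

We use the Araki--Yamagami inequality \cite{AY} and a standard bound for functions of symmetric matrices $A,A'$ \cite{Bha}:
\begin{equation}\label{eq:lip}
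\big\||Y|-|Y'|\big\|_F\le\sqrt2\,\|Y-Y'\|_F,\qquad
\|f(A)-f(A')\|_F\le \mathrm{Lip}(f)\,\|A-A'\|_F .
\end{equation}

\section{The risk of an averaged factor}\label{sec:main}

\subsection{Model}
We observe $X=M+E\in\R^{d\times n}$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries, $\sigma>0$, and $M$ belongs to
\[
\mathcal M(L)=\{M:\ M\text{ has at most $K$ distinct columns},\ \|M\|_F\le L\}.
\]
The letter $\Pi$ denotes a partition of $\{1,\dots,n\}$ into $K$ nonempty blocks. Let $U_\Pi\in\mathbb O_{n,K}$ list the normalised indicators of the blocks in some order. Let $V_\Pi$ be its range and $T_\Pi=U_\Pi U_\Pi^\top$. For each $M\in\mathcal M(L)$ there is a partition $\Pi^*$ such that $T^*=T_{\Pi^*}$ satisfies $MT^*=M$.

\subsection{Priors and estimator}
For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of all probability measures on $\{U\in\R^{n\times R}:\|U\|\le\kappa\}$. Write $B=I-UU^\top$. For $\pi\in\mathcal P_\kappa$ and $\lambda>0$, the generalized posterior and the estimator of \cite{CG} are
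\[
\rho_X(dU)=\frac{1}{Z(X)}\exp\Big(-\frac\lambda2\|XB\|_F^2\Big)\pi(dU),\qquad \hat U=\rho_X[U].
\]
With $\hat B=I-\hat U\hat U^\top$, the loss and the worst-case risk are
\[
\ell=\|M(T^*-\hat U\hat U^\top)\|_F=\|M\hat B\|_F,\qquad
r_\pi(L)=\sup_{M\in\mathcal M(L)}(\E\,\ell^2)^{1/2}.
\]
The \emph{complexity} of the prior is the quantity which appears on the right-hand side of a PAC-Bayesian bound:
\[
F_\pi(L)=\sup_{M\in\mathcal M(L)}\inf_\nu\Big\{\frac\lambda2\,\nu\big[\|MB\|_F^2\big]+\KL(\nu,\pi)\Big\}
=\sup_{M\in\mathcal M(L)}\log\frac1{Z(M)} .
\]
The second equality is the Gibbs variational formula.

\subsection{Lower bounds and their sharpness}

\begin{theorem}\label{thm:main}
Let $3\le K\le R<n$ and $d\ge K$. For $L\ge L_0$ and $C_0\log L\le F\le\sqrt L$,
\[
\inf\big\{r_\pi(L):\ \pi\in\mathcal P_\kappa,\ F_\pi(L)\le F\big\}\ \asymp\ \frac{L}{F\log L}.
\]
\end{theorem}

PAC-Bayesian analyses usually rest on a prior mass condition: for some $D$, one has $\pi(\|T_\Pi B\|\le\eta)\ge\eta^D$ for all $\Pi$ and all $\eta\le1/2$. Taking $\eta=1/L$ gives $F_\pi(L)\le\lambda/2+D\log L$. Every such prior in $\mathcal P_\kappa$ therefore has
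\[
r_\pi(L)\gtrsim\frac{L}{(1+D)\log^2L},
\]
whereas the estimator $\hat U=0$ has risk $L$. The condition involves only the law of $UU^\top$. The conclusion thus holds whatever rule is used to label, sign or rotate the columns.

Theorem~\ref{thm:main} suggests using a prior of very high complexity. The next result shows how much this can help.

\begin{theorem}\label{thm:all}
Let $3\le K\le R<n$, $d\ge K$ and $L\ge L_0$.
\begin{enumerate}
\item[(i)] If $R=K$, then
\[
\frac{L^{1/3}}{(\log L)^{2/3}}\ \lesssim\ \inf_{\pi\in\mathcal P_1}r_\pi(L)\ \lesssim\ L^{1/3}.
\]
\item[(ii)] For any such $R$, every prior $\pi$ on $\mathbb O_{n,R}$ satisfies $r_\pi(L)\gtrsim L^{1/5}(\log L)^{-6/5}$.
\end{enumerate}
\end{theorem}

In particular, no prior on the Stiefel manifold, or on its non-negative part, gives a bound free of $M$, even with $R=n-1$. For $R=n$ the point mass at the identity has zero loss. The failure is also specific to averaging the factor, and to having at least three clusters.

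\begin{proposition}\label{prop:positive}
(a) If $R=K$ and $\pi$ is uniform on the matrices $U_\Pi$, then $\bar T=\rho_X[UU^\top]$ satisfies $\E\|M(T^*-\bar T)\|_F^2\lesssim1$ for every $M$ with at most $K$ distinct columns.

(b) If $K=R=2$, there is a prior on $\mathbb O_{n,2}$ with $\sup_Lr_\pi(L)<\infty$.
\end{proposition}

Our results describe the dependence on the signal size at an arbitrary fixed temperature, and we have not optimised the dependence on $n$ and $d$. The priors may depend on $L$, in both the lower and the upper bounds. Those attaining the upper bounds live on the convex hull of the Stiefel manifold. We leave open the logarithmic factor in Theorem~\ref{thm:all}(i) and the best exponent in (ii).

\section{A Wishart prior}\label{sec:prior}
We build a prior under which a posterior draw reveals $M^\top M$ on a logarithmic scale. The labelling of the columns is then made to vary slowly with this information. We use $K$ columns, and set any others to zero.

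\subsection{Choosing a factor}
The following choice is a Procrustes alignment with a fixed reference, a device also used for post-processing in \cite{ABP}. Let $\mathcal A$ be the set of symmetric $n\times n$ matrices whose range lies in some $V_\Pi$.

\begin{lemma}\label{lem:factor}
There is a map $\Phi:\mathcal A\to\R^{n\times K}$ such that $\Phi(A)\Phi(A)^\top=A^2$ and $\|\Phi(A)-\Phi(A')\|_F\lesssim\|A-A'\|_F$ for all $A,A'\in\mathcal A$.
\end{lemma}

\begin{proof}
Choose $G\in\R^{n\times K}$ outside the finitely many hypersurfaces $\det(G^\top U_\Pi)=0$. Then $\|v\|\lesssim\|G^\top v\|$ on $\bigcup_\Pi V_\Pi$. For $A\in\mathcal A$, take the polar decomposition $G^\top A=O|G^\top A|$, where $O$ is the partial isometry with the same kernel as $G^\top A$. This kernel is that of $A$, so $O^\top O$ is the projector onto the range of $A$. Hence $\Phi(A)=AO^\top$ has the first property.

For the second, write $\Phi(A)-\Phi(A')=A(O-O')^\top+(A-A')O'^\top$. The last term has norm at most $\|A-A'\|_F$. For the other one,
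\begin{align*}
\|A(O-O')^\top\|_F&\lesssim\|G^\top A(O-O')^\top\|_F=\big\|(O-O')|G^\top A|\big\|_F\\
&=\big\|G^\top(A-A')-O'(|G^\top A|-|G^\top A'|)\big\|_F\lesssim\|A-A'\|_F
\end{align*}
by \eqref{eq:lip}.
\end{proof}

\subsection{The latent variables}
Fix an integer $\alpha\ge K+2$ and a real $h\ge2$, and put $\beta=2K\alpha$. Define
\[
\varphi(\tau)=\min\{1-e^{-\tau/2},\ \tau/h\}\quad(\tau\ge0),\qquad \varphi(\tau)=0\quad(\tau<0).
\]
On $[0,\infty)$ this function is concave and increasing with initial slope $1/h$, so it is $1/h$-Lipschitz on $\R$. The prior $\pi_{\alpha,h}$ is the law of the matrix $U$ generated as follows.

\begin{enumerate}
\item Draw $\Pi$ uniformly. Draw independent $g_1,\dots,g_\alpha\sim\mathcal N(0,\beta^{-1}T_\Pi)$, put $S=(\sum_jg_jg_j^\top)^{1/2}$, and condition on $\|S\|<1$. Let $T=T_\Pi-S$.
\item Let $N$ equal $-\log(2KS^2)$ on $V_\Pi$ and $0$ on $V_\Pi^\perp$. Let $A=\varphi(N)\in\mathcal A$.
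\item On $V_\Pi$ we have $S=(2K)^{-1/2}e^{-N/2}$, so $A^2\preceq A\preceq T$. Therefore $\Phi(A)=T^{1/2}U_\Pi \Theta$ for a unique $K\times K$ matrix $\Theta$, and $\|\Theta\|\le1$. In a measurably chosen singular value decomposition of $\Theta$, replace each singular value by a random sign with that mean. This gives an orthogonal matrix $\tilde\Theta$. Let $U=T^{1/2}U_\Pi\tilde\Theta$.
\end{enumerate}
Thus $UU^\top=T$, so that $\pi_{\alpha,h}\in\mathcal P_1$. The conditional mean of $U$ given $(\Pi,S)$ is $\Phi(A)$.

\begin{proposition}\label{prop:upper}
The prior $\pi=\pi_{\alpha,h}$ satisfies
\[
F_\pi(L)\le C_1\alpha\log L,\qquad r_\pi(L)\lesssim e^{h/2}\sqrt\alpha+\frac{L}{\alpha h^2}.
\]
\end{proposition}

This is proved in Section~\ref{sec:upper}, and it gives both upper bounds. For Theorem~\ref{thm:main}, take $C_0=(K+2)C_1$, $\alpha=\lfloor F/(C_1\log L)\rfloor$ and $h=\frac14\log L$. The second term is then of order $L/(F\log L)\ge\sqrt L/\log L$, and the first is $O(L^{3/8})$. For Theorem~\ref{thm:all}(i), take $\alpha=\lceil L^{2/3}\rceil$ and $h=2$.

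\section{Proof of Theorem \ref{thm:main}}
It remains to prove the lower bound. Fix $\pi\in\mathcal P_\kappa$ and write $r=r_\pi(L)$. Since $U$ is bounded, all the derivatives below grow at most polynomially in $X$. We may therefore differentiate under expectations and integrate by parts. We shall often use the identity
\begin{equation}\label{eq:gamma}
\hat B=\rho_X[B]+\Gamma,\qquad \Gamma=\rho_X\big[(U-\hat U)(U-\hat U)^\top\big]\succeq0 .
\end{equation}

\subsection{A PAC-Bayesian bound for posterior draws}
The following standard bound holds for any $K$ and $R$.

\begin{lemma}\label{lem:pac}
For $M\in\mathcal M(L)$, we have $-\E\log Z(X)\le F_\pi(L)+C$ and $\E\,\rho_X[\|MB\|_F^2]\lesssim1+F_\pi(L)$.
\end{lemma}

\begin{proof}
By the variational formula,
\[
\frac\lambda2\rho_X[\|XB\|_F^2]\le-\log Z(X)\le\frac\lambda2\rho_M[\|XB\|_F^2]+\KL(\rho_M,\pi).
\]
For fixed $U$ we have $\E\|XB\|_F^2=\|MB\|_F^2+d\sigma^2\|B\|_F^2$. So the right-hand side has expectation at most $-\log Z(M)+C$. Finally, $\|MB\|_F\le\|XB\|_F+\kappa^2\|E\|_F$.
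\end{proof}

\subsection{Splitting a cluster}
Let $J=\{K-2,\dots,n\}$, which has at least four elements. Let $H\subset\R^n$ be the space of vectors supported on $J$ with zero sum. Let $f_1,\dots,f_{K-2}$ be an orthonormal basis of $H^\perp$. These vectors are constant on $J$.

Project the indicators of the one-element subsets of $J$ onto $H$ and normalise them, to obtain a family $\mathcal U$. Do the same with the two-element subsets to obtain $\mathcal V$. Each family spans $H$. If $u\in\mathcal U$ and $v\in\mathcal V$, then $u$ and $v$ are not parallel, because $|J|\ge4$. Moreover $(u_i,v_i)$ takes at most three values as $i$ ranges over $J$.

Put $\Lambda=L/\sqrt K$. For $s,t\in[0,\Lambda]$, let $M(su,tv)$ be the $d\times n$ matrix with rows
\[
\Lambda f_1,\ \dots,\ \Lambda f_{K-2},\ su,\ tv,\ 0,\ \dots,\ 0 .
\]
It has at most $(K-3)+3$ distinct columns, so it lies in $\mathcal M(L)$.

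A \emph{path} is one of the finitely many families $M_t=M(\Lambda u,tv)$ or $M_t=M(tu,\Lambda v)$, $0\le t\le\Lambda$. It has one moving row $tb$ and $K-1$ fixed nonzero rows $\Lambda a$, where $b$ and the \emph{fixed directions} $a$ are unit vectors. We use the same noise $E$ on all paths. The moving row of the data is $x_t=tb+\varepsilon$, where $\varepsilon$ is a row of $E$. We write $\rho_t$ and $\hat U_t$ for the posterior and its mean at $M_t+E$. Define
\[
\Delta=\max_{\text{paths}}\ \max_{a\text{ fixed}}\ \E\|(\hat U_\Lambda-\hat U_0)^\top a\| .
\]

\begin{lemma}\label{lem:rank}
We have $\Delta+r/L\gtrsim1$.
\end{lemma}

\begin{proof}
Let $\hat U_{u0}$, $\hat U_{0v}$ and $\hat U_{uv}$ be the estimators for the signals $M(\Lambda u,0)$, $M(0,\Lambda v)$ and $M(\Lambda u,\Lambda v)$. Let $\ell_{uv}$ be the loss for the last of these. Consider the two matrices with entries
\[
\langle a,a'\rangle\qquad\text{and}\qquad\langle\hat U_{u0}^\top a,\ \hat U_{0v}^\top a'\rangle .
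\]
Their rows are indexed by the pairs $(u,a)$ with $u\in\mathcal U$ and $a\in\{f_1,\dots,f_{K-2},u\}$. Their columns are indexed by the pairs $(v,a')$ with $v\in\mathcal V$ and $a'\in\{f_1,\dots,f_{K-2},v\}$.

The first matrix depends only on $n$ and $K$. It has rank $n$, because the vectors $a$ span $\R^n$ and so do the vectors $a'$. The second has rank at most $R<n$. For every $E$, the sum of the absolute differences of their entries is therefore at least the $n$-th singular value of the first matrix.

On the other hand, $|\langle a,a'\rangle-\langle\hat U_{uv}^\top a,\hat U_{uv}^\top a'\rangle|\le\ell_{uv}/\Lambda$, since $\Lambda a$ is a row of $M(\Lambda u,\Lambda v)$. Each difference of entries is thus at most
\[
\kappa\|(\hat U_{uv}-\hat U_{u0})^\top a\|+\kappa\|(\hat U_{uv}-\hat U_{0v})^\top a'\|+\ell_{uv}/\Lambda ,
\]
which has expectation at most $2\kappa\Delta+r/\Lambda$.
\end{proof}

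\subsection{Bounding the Fisher information}
Along a path, put
\[
q(t)=\E\,\rho_t[\|Bb\|^2],\qquad \mathcal I(t)=\lambda^2\,\E\Var_{\rho_t}\langle Bb,Bx_t\rangle .
\]
Note that $q\le\kappa^4$. Let $Q$ be the maximum over all paths of $\int_0^\Lambda t\,q(t)\,dt$.

\begin{lemma}\label{lem:fisher}
On every path, $\int_0^\Lambda(1+t)\,\mathcal I(t)\,dt\lesssim Q+\log L$. Moreover, $Q\lesssim F_\pi(L)+\log L$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\E\log Z(M_t+E)\le0$. Differentiating gives
\[
\psi'(t)=-\lambda\,\E\,\rho_t[\langle Bb,Bx_t\rangle],\qquad \psi''(t)=\mathcal I(t)-\lambda q(t).
\]
By Cauchy--Schwarz, $|\psi'+\lambda tq|=\lambda|\E\,\rho_t[\langle Bb,B\varepsilon\rangle]|\lesssim\sqrt q$. Use the bound on $q$ for $t\le1$, and the inequality of arithmetic and geometric means for $t\ge1$. This yields
\begin{equation}\label{eq:psi}
\frac\lambda2\,tq(t)-\frac C{1+t}\ \le\ -\psi'(t)\ \le\ \frac{3\lambda}2\,tq(t)+\frac C{1+t}.
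\end{equation}
Integration by parts gives
\[
\int_0^\Lambda(1+t)\,\mathcal I\,dt=(1+\Lambda)\psi'(\Lambda)-\psi'(0)-\int_0^\Lambda\psi'\,dt+\lambda\int_0^\Lambda(1+t)q\,dt .
\]
By \eqref{eq:psi}, the first two terms are each at most $C$. The last two are at most a multiple of $Q+\log L$. This proves the first claim.

Integrating the left inequality in \eqref{eq:psi} gives $\frac\lambda2\int_0^\Lambda tq\,dt\le-\psi(\Lambda)+C\log(1+\Lambda)$. The second claim now follows from Lemma~\ref{lem:pac}.
\end{proof}

\subsection{Combining the lemmas}

\begin{proposition}\label{prop:key}
Every $\pi\in\mathcal P_\kappa$ satisfies
\begin{equation}\label{eq:key}
L\lesssim\Big(r+\sqrt{1+F_\pi(L)}\Big)(Q+\log L)\log L .
\end{equation}
If $\pi\in\mathcal P_1$, then
\begin{equation}\label{eq:key1}
L\lesssim r\,(Q+\log L)\log L .
\end{equation}
\end{proposition}

\begin{proof}
Let $a$ be a fixed direction of a path. By \eqref{eq:gamma},
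\[
\Var_{\rho_t}(U^\top a)=a^\top\hat Ba-\rho_t[a^\top Ba]\le\frac{\ell+\rho_t[\|M_tB\|_F]}{\Lambda}.
\]
By Lemma~\ref{lem:pac}, the expectation of this variance is at most a multiple of $w/L$, where $w=r+\sqrt{1+F_\pi(L)}$. If $\pi\in\mathcal P_1$, then $B\succeq0$ and we can take $w=r$. Next,
\[
\frac{d}{dt}\hat U_t^\top a=-\lambda\Cov_{\rho_t}\big(U^\top a,\ \langle Bb,Bx_t\rangle\big).
\]
Apply Cauchy--Schwarz under $\rho_t$, then under $\E$, and then in $t$:
\[
\E\|(\hat U_\Lambda-\hat U_0)^\top a\|\lesssim\sqrt{\frac wL}\int_0^\Lambda\sqrt{\mathcal I}\,dt
\le\Big(\frac wL\,\log(1+\Lambda)\int_0^\Lambda(1+t)\,\mathcal I\,dt\Big)^{1/2}.
\]
Lemma~\ref{lem:fisher} gives $L\Delta^2\lesssim w(Q+\log L)\log L$. By Lemma~\ref{lem:rank}, either $\Delta\gtrsim1$ or $r\gtrsim L$. In both cases $L\lesssim w(Q+\log L)\log L$.
\end{proof}

\subsection{End of the proof}
Suppose that $F_\pi(L)\le F$, with $F$ as in the theorem. Then $Q+\log L\lesssim F$ by Lemma~\ref{lem:fisher}, and \eqref{eq:key} gives
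\[
r+\sqrt{1+F}\gtrsim\frac L{F\log L}.
\]
The fraction is at least $\sqrt L/\log L$, while $\sqrt{1+F}\le2L^{1/4}$. For $L\ge L_0$ the square root can therefore be dropped. \qed

\section{Proof of Theorem \ref{thm:all}}
We bound $Q$ in terms of $r$ alone and apply \eqref{eq:key1}. In other words, we show that if the posterior mean is accurate, then so is a posterior draw. This is where the noise needs to be Gaussian.

\subsection{Control of the variance of the residual}
Let $\pi\in\mathcal P_1$, so that $0\preceq B,\hat B\preceq I$. Fix a path and $t\in(0,\Lambda]$, and write
\[
x=x_t,\qquad y=B^2x,\qquad\bar y=\rho_t[y],\qquad Y=(\E\|\bar y\|^2)^{1/2}.
\]
Regard $\bar y$ as a function of $x$, the other rows of the data being fixed. Since $y$ is the gradient of $\frac12\|Bx\|^2$, we have $\operatorname{div}\bar y=\rho_t[\tr B^2]-\lambda\Var(y)$. Stein's identity $\E\operatorname{div}\bar y=\sigma^{-2}\,\E\langle\varepsilon,\bar y\rangle$ then gives
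\begin{equation}\label{eq:stein}
\lambda\,\E\Var(y)\le n+\sqrt n\,Y/\sigma .
\end{equation}
Since $tb$ is a row of $M_t$, we also have
\begin{equation}\label{eq:res}
\|\hat Bx\|\le\ell+\|\varepsilon\| .
\end{equation}

\subsection{Control of $Q$ when $R=K$}
Put $\omega=K-\|\hat U\|_F^2\in[0,K]$. The matrix $B-B^2=UU^\top(I-UU^\top)$ is positive semi-definite, with trace at most $K-\|U\|_F^2$. Also $\tr\Gamma=\rho_t[\|U\|_F^2]-\|\hat U\|_F^2$. Hence
\begin{equation}\label{eq:omega}
\rho_t[\|B-B^2\|]+\|\Gamma\|\le\omega .
\end{equation}
Let $P$ be the projector onto the row space of $M_t$. The $K$ directions of the path are linearly independent, so $P$ has rank $K$ and the $K$-th singular value of $M_t$ is $\gtrsim t$. Therefore
\[
\omega\le\tr(P\hat B)\le\sqrt K\,\|P\hat B\|_F\lesssim\ell/t,
\qquad\text{and so}\qquad \omega\|x\|\lesssim\ell+\|\varepsilon\| .
\]
By \eqref{eq:gamma}, $\bar y=\hat Bx-\Gamma x-\rho_t[B-B^2]x$. With \eqref{eq:res} and \eqref{eq:omega}, this gives $\|\bar y\|\lesssim\ell+\|\varepsilon\|$, and hence $Y\lesssim1+r$.

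Now let $m(t)=t\,\rho_t[\|Bb\|]$. Since $tBb=y+(B-B^2)x-B\varepsilon$,
\[
m(t)\le\|\bar y\|+\sqrt{\Var(y)}+\omega\|x\|+\|\varepsilon\| .
\]
By \eqref{eq:stein}, we conclude that $\E\,m(t)^2\lesssim1+r^2$ for all $t\in(0,\Lambda]$.

To pass from this first posterior moment to the second, we compare $\rho_t$ with $\rho_{t/2}$. We have $\rho_t\propto e^{-\lambda g/2}\rho_{t/2}$, where, with $\xi=t\|Bb\|$,
\[
g=\tfrac34\xi^2+t\langle Bb,B\varepsilon\rangle,\qquad
\tfrac12\xi^2-\|\varepsilon\|^2\le g\le\xi^2+\|\varepsilon\|^2 .
\]
Markov's inequality gives $\rho_{t/2}(\xi\le4m(t/2))\ge1/2$. As $\KL(\rho_t,\rho_{t/2})\ge0$,
\[
\frac\lambda2\rho_t[g]\le-\log\rho_{t/2}[e^{-\lambda g/2}]\le\frac\lambda2\big(16\,m(t/2)^2+\|\varepsilon\|^2\big)+\log2 .
\]
Thus $t^2q(t)=\E\,\rho_t[\xi^2]\lesssim1+r^2$. Together with $q\le1$, this gives $Q\lesssim(1+r^2)\log L$. Inequality \eqref{eq:key1} becomes $L\lesssim r(1+r^2)\log^2L$, which proves the lower bound in (i).

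\subsection{Control of $Q$ on the Stiefel manifold}
If $\pi$ is carried by $\mathbb O_{n,R}$, then $y=Bx$ and $U^\top y=0$. By \eqref{eq:gamma}, $\bar y=\hat Bx-\rho_t[U(U-\hat U)^\top x]$. Taking the scalar product with $\bar y$,
\begin{align*}
\|\bar y\|^2&=\langle\bar y,\hat Bx\rangle-\rho_t\big[\langle U^\top(\bar y-y),(U-\hat U)^\top x\rangle\big]\\
&\le\|\bar y\|\,\|\hat Bx\|+\big(\Var(y)\;x^\top\Gamma x\big)^{1/2}.
\end{align*}
Here $x^\top\Gamma x\le x^\top\hat Bx\le\|x\|\,\|\hat Bx\|$. Put $r_1=1+r$ and take expectations. By \eqref{eq:stein}, \eqref{eq:res} and Cauchy--Schwarz,
\[
Y^2\lesssim Yr_1+\sqrt{(1+Y)\,r_1L},\qquad\text{whence}\qquad 1+Y\lesssim r_1+(r_1L)^{1/3}.
\]
We may assume $r_1\le\sqrt L$, since otherwise (ii) holds. Then $1+Y\lesssim(r_1L)^{1/3}$. From $tBb=y-B\varepsilon$ and \eqref{eq:stein} we get $t^2q(t)\lesssim(1+Y)^2$, so $Q\lesssim(r_1L)^{2/3}\log L$. Now \eqref{eq:key1} gives $L^{1/3}\lesssim r_1^{5/3}\log^2L$, which proves (ii). \qed

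\section{Proofs of Propositions \ref{prop:upper} and \ref{prop:positive}}\label{sec:upper}

\subsection{Control of the partition}
Let $\pi=\pi_{\alpha,h}$ and $M\in\mathcal M(L)$. We write $\rho$ for the joint posterior of $U$ and the latent variables. Put
\[
\delta_\Pi=\|X(I-T_\Pi)\|_F,\qquad \Sigma_\Pi=I+\frac\lambda\beta|XT_\Pi|^2 .
\]
Since $B=(I-T_\Pi)+S$, we have $\|XB\|_F^2=\delta_\Pi^2+\sum_j\|Xg_j\|^2$. This does not involve the random signs, so $\hat U=\rho[\Phi(A)]$.

Given $\Pi$, the posterior law of the $g_j$ is that of independent centred Gaussian vectors on $V_\Pi$ with precision $\beta\Sigma_\Pi$, conditioned on $\|S\|<1$. Before conditioning, $\tr S^2$ has mean at most $K\alpha/\beta=1/2$. The conditioning event thus has probability $p_\Pi\ge1/2$, and conditioning at most doubles the mean of a non-negative variable. Integrating out the $g_j$ gives
\begin{equation}\label{eq:marg}
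\rho(\Pi)\ \propto\ p_\Pi\,e^{-\lambda\delta_\Pi^2/2}(\det\Sigma_\Pi)^{-\alpha/2}.
\end{equation}
The same integral at $X=M$ and $\Pi=\Pi^*$ gives $Z(M)\ge\frac12K^{-n}(1+\lambda L^2/\beta)^{-K\alpha/2}$. This proves the bound on $F_\pi(L)$.

We have $\det\Sigma_\Pi=\det(I+\frac\lambda\beta XT_\Pi X^\top)$, and $XX^\top-XT_\Pi X^\top$ is positive semi-definite with trace $\delta_\Pi^2$. By monotonicity and concavity of $\log\det$,
\[
0\le\log\det\Big(I+\frac\lambda\beta XX^\top\Big)-\log\det\Sigma_\Pi\le\frac\lambda\beta\delta_\Pi^2 .
\]
Up to a common factor, the weights \eqref{eq:marg} therefore lie between $\frac12e^{-\lambda\delta_\Pi^2/2}$ and $e^{-\lambda\delta_\Pi^2/4}$. As $\delta_{\Pi^*}\le\|E\|_F$, we get $\rho(\Pi)\le2\exp(\lambda\|E\|_F^2/2-\lambda\delta_\Pi^2/4)$. There are at most $K^n$ partitions, so
\begin{equation}\label{eq:delta}
\rho[\delta_\Pi^2]\lesssim1+\|E\|_F^2 .
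\end{equation}
Before conditioning, each $\|Xg_j\|^2$ has mean at most $K/\lambda$. Consequently
\begin{equation}\label{eq:draw}
\rho[\|MB\|_F^2]\lesssim\alpha+\|E\|_F^2 .
\end{equation}

\subsection{Control of the labelling}
On $V_\Pi$ we can write $2KS^2=\Sigma_\Pi^{-1/2}W\Sigma_\Pi^{-1/2}$. Before conditioning, $\alpha W$ is a standard $K\times K$ Wishart matrix with $\alpha$ degrees of freedom. The logarithm is operator monotone, and both $N$ and $\log\Sigma_\Pi$ vanish on $V_\Pi^\perp$. Hence
\[
\|N-\log\Sigma_\Pi\|^2\le\|\log W\|^2\le\tr(W+W^{-1}-2I),
\]
where we used $\log^2s\le s+s^{-1}-2$. The means of $W$ and $W^{-1}$ are $I$ and $\alpha(\alpha-K-1)^{-1}I$. The right-hand side thus has mean $K(K+1)/(\alpha-K-1)\lesssim1/\alpha$.

Let $N_0=\log(I+\frac\lambda\beta|M|^2)$. The function $s\mapsto\log(1+\lambda s^2/\beta)$ is $\sqrt{\lambda/\beta}$-Lipschitz, so \eqref{eq:lip} gives
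\[
\|\log\Sigma_\Pi-N_0\|_F\le\sqrt{2\lambda/\beta}\,\|XT_\Pi-M\|_F\le\sqrt{2\lambda/\beta}\,(\delta_\Pi+\|E\|_F).
\]
With \eqref{eq:delta}, we obtain $\rho[\|N-N_0\|_F^2]\lesssim(1+\|E\|_F^2)/\alpha$. The range of $\varphi(N_0)$ lies in $V_{\Pi^*}$, and $\varphi$ is $1/h$-Lipschitz. By Lemma~\ref{lem:factor} and \eqref{eq:lip},
\begin{equation}\label{eq:var}
\Var\Phi(A)\le\rho\big[\|\Phi(\varphi(N))-\Phi(\varphi(N_0))\|_F^2\big]\lesssim\frac{1+\|E\|_F^2}{\alpha h^2}.
\end{equation}

\subsection{End of the proof of Proposition \ref{prop:upper}}
Identity \eqref{eq:gamma}, applied to $\Phi(A)$ in place of $U$, gives
\[
\ell\le\rho[\|M(I-A^2)\|_F]+L\,\Var\Phi(A).
\]
For every real $\tau$ we have $1-\varphi(\tau)^2\le2(1-\varphi(\tau))\le2e^{(h-\tau)/2}$, as one sees by treating $\tau\le h$ and $\tau>h$ separately. The matrices $I-A^2$ and $B$ have a common eigenbasis. Both equal the identity on $V_\Pi^\perp$, and $B=(2K)^{-1/2}e^{-N/2}$ on $V_\Pi$. Hence $\|M(I-A^2)\|_F\lesssim e^{h/2}\|MB\|_F$. By \eqref{eq:draw} and \eqref{eq:var},
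\[
\ell\lesssim\Big(e^{h/2}\sqrt\alpha+\frac L{\alpha h^2}\Big)(1+\|E\|_F^2).
\]
Squaring and taking expectations completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:positive}}
In (a) we have $F_\pi(L)\le n\log K$ for all $L$. The claim follows from Jensen's inequality and Lemma~\ref{lem:pac}.

For (b), choose for each partition into two blocks a unit vector $v_\Pi\in V_\Pi$ orthogonal to the all-ones vector $\mathbf 1$. Let $\pi$ be uniform on the matrices $[\mathbf 1/\sqrt n,\,v_\Pi]$, so that $F_\pi(L)\le n\log2$. Write $v^*=v_{\Pi^*}$, $\theta=Mv^*$ and $\hat v=\rho_X[v_\Pi]$. Then
\[
\ell=\|\theta\|\,\|v^*-\langle v^*,\hat v\rangle\hat v\|\le2\|\theta\|\,\|v^*-\hat v\|\le4\|\theta\|\,\rho_X(\Pi\ne\Pi^*).
\]
No two of the finitely many vectors $v_\Pi$ are parallel, so $\|MB\|_F\gtrsim\|\theta\|$ whenever $\Pi\neq\Pi^*$. Thus $\ell\lesssim\rho_X[\|MB\|_F]$, and Lemma~\ref{lem:pac} applies again. \qed

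\end{document}
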